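# Computable Barrier Functions for Finite-Time Verification under Additive Noise: Failure for Quadratic Drift and the Exact Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier conditions for finite-time stochastic verification have recently been extended to unbounded sets, under a linear growth assumption in continuous time. We determine which growth rates allow arbitrarily tight certified bounds, for unit additive Brownian noise and a ball as target or obstacle. Let $g\ge1$ be a computable nondecreasing bound on the growth of the drift. If $\int^\infty dr/g(r)=\infty$, then for every effectively given drift the safety and reach-avoid probabilities are computable, and piecewise polynomial barrier functions give arbitrarily tight upper bounds. If the integral converges, both conclusions fail for some drift, in a fixed large dimension. They also fail for a homogeneous quadratic drift with rational coefficients. These systems explode with positive probability. Their safety and reach-avoid probabilities are Chaitin $\Omega$ numbers for every rational radius, horizon and initial state outside the ball. For every $\epsilon>0$, each probability is at most $\epsilon$ in some instance where no computable barrier function certifies an upper bound below $1-\epsilon$.

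**Keywords:** Stochastic Systems, Safety/Reach-avoid Probabilities, Barrier Conditions, Computability

## 1. Introduction

Finite-time verification of a stochastic system asks for the probability of staying safe, or of reaching a target, before a deadline. This probability is rarely available in closed form, so one encloses it between certified bounds. Barrier functions are a standard source of such bounds (Kushner, 1967; Prajna et al., 2007; Steinhardt and Tedrake, 2012).

Xue et al. (2025) removed a boundedness requirement from several barrier-like conditions, so that polynomial templates can be used on unbounded sets. Their continuous-time results assume linear growth, and a polynomial drift of linear growth is affine. This leaves open whether the enclosure can be made tight for nonlinear polynomial systems on unbounded sets. One might expect a sufficiently rich template to succeed, because the horizon is finite and nondegenerate noise makes the probability smooth in the initial state.

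We show that this expectation is false, and we find the growth rate at which it fails. Throughout, the noise is additive with identity covariance and the target is a ball. The contributions are as follows.

1. We construct one system with quadratic drift whose finite-time safety and reach-avoid probabilities are uncomputable in **every** rational instance. Each is the halting probability of a universal machine. No sound algorithm can therefore produce arbitrarily tight upper bounds, even for a single instance.
2. The same system has instances with probability at most $\epsilon$ in which **every computable barrier function** gives an upper bound of at least $1-\epsilon$. This holds however the function is found or checked.
3. We prove that Osgood's condition $\int^\infty dr/g(r)=\infty$ is the exact threshold. Computable barrier functions give tight upper bounds for all effective drifts of growth $g$ if and only if it holds.

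The counterexamples have a large dimension, which we do not optimize. They explode with positive probability, and we show that this is unavoidable. The results cover both conventions, in which explosion counts as safe or as unsafe.

**Related Work.**

*Completeness of barrier conditions.* The closest positive result is due to Xue (2026a). On a bounded regular safe set with uniformly elliptic noise, polynomial barrier functions certify every strict upper bound on the finite-horizon exit probability. Xue (2026b) treats infinite-horizon reach-avoid problems, and Henrion et al. (2021) prove convergence of moment relaxations on bounded domains. On unbounded sets, Wu et al. (2024) give complete sum-of-squares encodings for certain deterministic templates. Polynomial templates can fail for stability (Ahmadi et al., 2011) and for almost-sure reachability (Kordabad et al., 2025). Those examples concern one template and an infinite horizon. Ours exclude all computable functions over a finite horizon.

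*Computability of dynamical systems.* Polynomial differential equations simulate Turing machines (Graça et al., 2008b), and their blow-up is undecidable (Graça et al., 2008a). So is their stability (Korda, 2026; Shevchenko et al., 2026). The preprint arXiv:2612.19500 gives a polynomial simulation that tolerates small forcing in every variable. Graça and Zhong (2023) construct basins of attraction that remain uncomputable under perturbation. Approximate reachability is undecidable for stochastic hybrid systems (Bouyer et al., 2020). In the opposite direction, noise restores computability in several settings with bounded state spaces (Fränzle, 1999; Braverman et al., 2012). We show that it need not do so on $\mathbb R^n$, even in finite time.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The letters $C,c$ denote positive constants that may change from line to line.

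A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *left-c.e.* if it is the limit of a computable increasing sequence of rationals. A function is *computable* if an algorithm approximates its value from approximations of its argument. Examples are polynomials, rational functions and neural networks with rational parameters and the usual continuous activations.

### 2.1 Problem Statement

We consider the system
$$dX=b(X)\,dt+dW,\qquad X(0)=x_0,\tag{1}$$
where $W$ is a standard Wiener process in $\mathbb R^n$.

**Assumption 1 (Effective Drift).** The drift $b$ is computable, and a Lipschitz constant of $b$ on the ball of radius $k$ can be computed from $k$.

System (1) can be solved path by path. For every locally bounded measurable *disturbance* $w$ with $w(0)=0$, the equation $X(t)=x_0+\int_0^tb(X)\,ds+w(t)$ has a unique maximal solution.

An *instance* consists of rationals $\varrho,T>0$ and a point $x_0\in\mathbb Q^n$ with $\|x_0\|>\varrho$. Put
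$$\mathcal X_r=\{\|x\|\le\varrho\},\qquad \mathcal X=\{\|x\|>\varrho\},\qquad \mathcal A_k=\{\varrho<\|x\|<k\}.$$
Let $\sigma_k$ be the first time that $\|X\|\ge k$, and let $\zeta=\lim_k\sigma_k$ be the explosion time. Let $\sigma$ be the hitting time of $\mathcal X_r$, with $\sigma=\infty$ if there is no hit before $\zeta$. The reach-avoid and safety probabilities are
$$\mathbb P_{\rm RA}=\mathbb P(\sigma\le T),\qquad \mathbb P_{\rm S}=\mathbb P(\sigma\wedge\zeta>T).$$
If explosion is counted as safe, the safety probability is $1-\mathbb P_{\rm RA}$ instead. The symbol $\star$ stands for either RA or S.

**Problem 1.** Given an instance, compute arbitrarily tight lower and upper bounds on $\mathbb P_\star$.

Convergent lower bounds are always available by truncation.

**Lemma 1.** Under Assumption 1, for integers $k>\|x_0\|$, the numbers
$$\mathbb P^k_{\rm RA}=\mathbb P(\sigma\le T,\ \sigma<\sigma_k),\qquad \mathbb P^k_{\rm S}=\mathbb P(\sigma\wedge\sigma_k>T)$$
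are computable uniformly in $k$, and $\mathbb P^k_\star\uparrow\mathbb P_\star$. In particular $\mathbb P_\star$ is left-c.e. Moreover, $\mathbb P(\sigma=T)=0$.

The proof is in Appendix A.1. The difficulty therefore lies in the upper bounds.

### 2.2 Barrier-Like Conditions

**Definition 1.** A *barrier function* is a continuous $v:[0,T]\times\overline{\mathcal X}\to[0,\infty)$ such that, from every initial time and state and for every $k$, the process $v(t,X(t))$ stopped at $\sigma\wedge\sigma_k\wedge T$ is a supermartingale. It has *type RA* if $v\ge1$ on $\mathcal E_{\rm RA}=[0,T]\times\partial\mathcal X$, and *type S* if $v\ge1$ on $\mathcal E_{\rm S}=\{T\}\times\mathcal X$.

A barrier function of type $\star$ gives $\mathbb P^k_\star\le v(0,x_0)$ for all $k$, and hence $\mathbb P_\star\le v(0,x_0)$. For $v\in C^{1,2}$, the supermartingale property is the usual condition
$$\mathcal Lv:=\partial_tv+b\cdot\nabla v+\tfrac12\Delta v\le0.$$
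For example, a $c$-martingale certificate $B\ge0$ with $\mathcal LB\le c$, $c\ge0$, gives $v=B+c(T-t)$. The definition also allows nonsmooth certificates.

### 2.3 Known Results

**(K1)** Every computably enumerable subset of $\mathbb N^3$ is the projection of the zero set in $\mathbb N^l$ of an integer polynomial, for some $l$ (Matiyasevich, 1993).

**(K2)** An *$\Omega$ number* is the halting probability of a universal prefix-free machine. The $\Omega$ numbers are exactly the left-c.e. Martin-Löf random reals in $(0,1)$, and none is computable. Let $\Omega$ be one of them, and let $\alpha\in[0,1]$ be left-c.e. Suppose an algorithm maps each rational $a<\alpha$ to a rational $a'$ with $0<\Omega-a'<C(\alpha-a)$. Then $\alpha$ is an $\Omega$ number. These results are due to Chaitin, Solovay, Calude–Hertling–Khoussainov–Wang and Kučera–Slaman; see Downey and Hirschfeldt (2010, Chapter 9).

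**(K3)** Let $b$ be locally Lipschitz. The following facts are classical (Friedman, 1964; Aronson, 1968).

- Consider $\mathcal Lu=0$ on $\mathcal A_k$, with a constant terminal value and smooth lateral data equal to that constant near the terminal time. The solution has Hölder continuous derivatives $\partial_tu,\nabla u,\nabla^2u$ up to the boundary.
- Bounded pointwise limits of solutions are solutions in the interior. In particular, $\mathbb P_\star$ is continuous in $x_0\in\mathcal X$.
- For $n\ge2$, the process killed on leaving $\mathcal A_k$ has, at each positive time, a density bounded away from zero on compact subsets of $\mathcal A_k$.

## 3. Limits of Barrier-like Conditions

### 3.1 Main Results

**Theorem 1.** There are a dimension $n$ and a homogeneous quadratic drift $b$ on $\mathbb R^n$, with rational coefficients, such that system (1) has the following properties.

(i) In every instance, both $\mathbb P_{\rm RA}$ and $\mathbb P_{\rm S}$ are $\Omega$ numbers.

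(ii) For every $\epsilon>0$ and each $\star\in\{{\rm RA},{\rm S}\}$, there is an instance with $\mathbb P_\star\le\epsilon$ in which every computable barrier function of type $\star$ satisfies $v(0,x_0)\ge1-\epsilon$. The horizon $T$ can be prescribed when $\star={\rm RA}$, and the radius $\varrho$ can be prescribed when $\star={\rm S}$.

**Theorem 2.** Let $g:[0,\infty)\to[1,\infty)$ be computable and nondecreasing. Consider drifts that satisfy Assumption 1 and $\|b(x)\|\le g(\|x\|)$.

(a) Suppose $\int_0^\infty dr/g(r)=\infty$. For every such drift, in every dimension and every instance, $\mathbb P_\star$ is computable. It equals the infimum of $v(0,x_0)$ over computable, piecewise polynomial barrier functions of type $\star$.

(b) Suppose $\int_0^\infty dr/g(r)<\infty$. Then some such drift, in the dimension of Theorem 1, has properties (i) and (ii).

Part (a) covers affine drifts, so the degree in Theorem 1 is optimal. Its proof uses the growth bound only to exclude explosion. Its conclusions thus hold for every non-explosive system satisfying Assumption 1.

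**Corollary 1.** Fix a system with property (i) and any instance. If an algorithm lists only valid upper bounds on $\mathbb P_\star$, their infimum is strictly larger than $\mathbb P_\star$. Moreover, no randomized algorithm returns, for every given $\eta>0$, an estimate within $\eta$ of $\mathbb P_\star$ with probability at least $2/3$.

*Proof.* Convergent upper bounds, together with Lemma 1, would make $\mathbb P_\star$ computable. Given a randomized algorithm, enumerate its finite coin sequences until outputs of total probability above $1/2$ lie in one interval of length $2\eta$. One of these outputs is correct, so this computes $\mathbb P_\star$ within $3\eta$. ∎

**Remark 1.** In Theorem 1(ii), real coefficients do not help polynomial or rational templates. The coefficient vectors of a given degree that certify a rational bound form a semialgebraic set defined over $\mathbb Q$. If this set is nonempty, it contains an algebraic point, which is computable.

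### 3.2 Construction of the System

The system runs a search while its state grows, and infinitely many search steps fit into finite time. The search tests whether a real number $\xi_\infty$, produced by the initial state and the noise, lies in a given open set $U$. If it does, the state returns towards the origin. Otherwise the state explodes.

Let $(I_j)_{j\in\mathbb N}$ be a computable sequence of open rational intervals in $(0,3)$. Put $U=\bigcup_jI_j$ and $U_s=\bigcup_{j\le s}I_j$.

**Definition 2.** Let $F$ be a polynomial vector field on $\mathbb R^N$ with two distinguished coordinates $\xi$ and $h$, where $F_\xi=0$. We call $F$ a *recognizer* if there are $\delta\in(0,1]$, $\mu\ge1$, an integer $B$, and a polynomial curve $z^\circ(\xi)$ with $\xi$-coordinate $\xi$, for which the following holds. Suppose $f$ is measurable and
$$z'=F(z)+f(\tau),\quad\|f(\tau)\|\le\delta e^{-\mu\tau},\quad\xi(1)\in[0,3],\quad\|z(1)-z^\circ(\xi(1))\|\le\delta.\tag{2}$$
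Then $z$ exists for all $\tau\ge1$. With $\xi_\infty=\lim\xi(\tau)$ and $\tau_*=\inf\{\tau:h(\tau)\ge3/4\}$, it satisfies:

- **(R1)** $\|z\|\le B$ and $h\le5/4$.
- **(R2)** $\tau_*<\infty$ if and only if $\xi_\infty\in U$, and in that case $\xi_\infty\in U_{\tau_*+2}$.
- **(R3)** $h\ge3/4$ on $[\tau_*,\infty)$, and $h\ge31/32$ on $[\tau_*+1,\infty)$.

A solution of (2) on a finite interval can be continued with $f=0$, so (R1) applies to it as well.

**Lemma 2.** Every such sequence $(I_j)$ has a recognizer of degree at most two with rational coefficients.

Fix this recognizer. Let $L\ge1$ bound $\|F\|$ and $\|DF\|$ on the ball of radius $B+2$, and fix an integer $\lambda\ge\max(4\mu,1400L)$. Put $n=N+1$, write $x=(\bar x,x_n)\in\mathbb R^N\times\mathbb R$, and define the homogeneous quadratic field
$$Q(x)=\big(x_n^2F(\bar x/x_n),\,0\big)+\lambda(7x_n-8x_h)\,x.$$

A *speed* is a $C^1$ function $q:[1,\infty)\to(0,\infty)$, with $q$ and $q'$ computable, such that
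$$\Theta(r):=\int_r^\infty\frac{ds}{s\,q(s)}<\infty,$$
and such that either **(A)** $q(r)=r$, or **(B)** $|rq'(r)|\le q(r)/2$. The drift is
$$b(x)=\frac{q(m(x))}{m(x)}\,Q(x),\qquad m(x)=\max\Big\{1,\ x_n,\ \frac{\|x\|}{4B+12}\Big\}.\tag{3}$$
It satisfies Assumption 1, and in case (A) it equals $Q$.

A *launch state* is a point
$$R_0\,(z^\circ(\xi_0)+p,\ 1),\qquad R_0>0,\quad\xi_0\in[0,3],\quad p_\xi=0,\quad\|p\|\le\delta.\tag{4}$$

**Proposition 1.** There are constants $C_0\ge1$ and $R_{\min}$ with the following property. Let $R_1\ge R_{\min}$ and $R_0\ge C_0R_1$. To each launch state (4) and each disturbance with $\|w\|\le1$ corresponds a number $\xi_\infty$, with $|\xi_\infty-\xi_0|\le C_0/R_0$, such that the solution with drift (3) behaves as follows.

(a) If $\xi_\infty\notin U$, then $X$ explodes by time $C_0\Theta(R_0)$. Until then, $X_n\ge R_0-1$ and $|\xi_\infty-X_\xi/X_n|\le C_0/\|X\|$.

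(b) If $\xi_\infty\in U$, there is a time $t_1$ with $1/(C_0q(R_1))\le t_1\le C_0\Theta(R_1)$ such that $X$ exists on $[0,t_1]$, satisfies $X_n\ge R_1-1$ there, and has $\|X(t_1)\|\le C_0R_1$. If also $\xi_\infty\notin U_k$, then $\|X\|$ exceeds $k$ before $t_1$.

To turn this into probability estimates, we need to control the law of $\xi_\infty$ at all scales. Call a disturbance *tame* if $\|w\|\le1$ and $\|w(t)-w(t')\|\le|t-t'|^{1/3}$ for all $t,t'$. By Brownian scaling, $W(\cdot\wedge T_0)$ is tame with probability tending to one as $T_0\to0$.

**Proposition 2.** If $R_{\min}$ is large enough, then for fixed $R_0$, $p$ and tame $w$, all difference quotients of the map $\xi_0\mapsto\xi_\infty$ lie in $[1/2,2]$.

Lemma 2 and the two propositions are proved in Appendices A.2–A.4.

### 3.3 Proof of Theorem 1

We prove (i) and (ii) for the drift (3) with any speed. Theorem 1 is case (A).

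**The set $U$.** Fix an $\Omega$ number $\Omega$, and a computable strictly increasing sequence of positive rationals $\Omega_k\uparrow\Omega$. We also use a singular cover of the computable reals (Kreisel and Lacombe, 1957). Whenever the $j$-th program, on input $j+5$, returns a rational, take the open interval of radius $2^{-j-4}$ around that rational and intersect it with $(2,3)$. The union $V$ of these intervals has $|V|\le1/4$. It contains every computable real in $(2,3)$, since some program approximates that real within $2^{-i}$ on each input $i$.

Let $I_{2j}=(0,\Omega_j)$, and let the $I_{2j+1}$ enumerate the nonempty intervals forming $V$. Then
$$U=(0,\Omega)\cup V,\qquad(\Omega_k,\Omega)\subset U\setminus U_k.$$

**Proof of (i).** Fix an instance. Choose $T_0\le T/4$ so that $W(\cdot\wedge T_0)$ is tame with probability at least $1/2$. Choose $R_1\ge\max(R_{\min},\varrho+2)$ with $C_0\Theta(R_1)\le T_0$. Then choose $R_*\ge C_0R_1$ with $C_0/R_*<\Omega_0$.

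Let $\mathcal K_0$ be the set of launch states with $R_0\in[R_*,2R_*]$, and let
$$\mathcal K_1=\{x:\ x_n\ge R_1-1,\ \|x\|\le C_0R_1\}.$$
Both sets are compact. Fix $k_0$ such that $\mathcal A_{k_0}$ contains them and $x_0$, and let $k\ge k_0$. The constants below do not depend on $k$.

By (K3), the process killed on leaving $\mathcal A_{k_0}$ has density at least $c$ on $\mathcal K_0$ at time $T/2$. The parametrization (4) by $(R_0,\xi_0,p)$ is injective, with Jacobian $R_0^N$. Fix $R_0$, $p$ and a tame $w$. By Propositions 1 and 2, the image of $\xi_0\mapsto\xi_\infty$ contains $[\Omega_0,1]$, and
$$|\{\xi_0:\xi_\infty\in(\Omega_k,\Omega)\}|\ge(\Omega-\Omega_k)/2.$$
Apply the Markov property at $T/2$, Fubini's theorem and Proposition 1(b). With probability at least $c(\Omega-\Omega_k)$, the process passes radius $k$ and then visits $\mathcal K_1$ by time $3T/4$, without exploding or meeting $\mathcal X_r$.

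From $\mathcal K_1$, the probability of hitting $\mathcal X_r$ within time $T/4$ is bounded below. So is the probability of staying in $\mathcal A_{k_0}$ for time $T$. Both bounds follow from Girsanov's theorem, since $b$ is bounded on $\mathcal A_{k_0}$. The strong Markov property at the first visit to $\mathcal K_1$ after $\sigma_k$ now gives, for both values of $\star$,
$$\mathbb P_\star-\mathbb P^k_\star\ge c\,(\Omega-\Omega_k).\tag{5}$$

Given a rational $a<\mathbb P_\star$, use Lemma 1 to find $k\ge k_0$ with $\mathbb P_\star^k>a$, and output $\Omega_k$. By (5), $0<\Omega-\Omega_k<(\mathbb P_\star-a)/c$. Thus (K2) proves (i).

**Proof of (ii).** *Step 1: the instance.* Choose a rational $T_0\in(0,\epsilon/n]$ so that $W(\cdot\wedge T_0)$ is tame with probability at least $1-\epsilon/4$. Decreasing $T_0$ preserves this.

- For $\star={\rm RA}$ and a given $T$, arrange $T_0\le T$. Choose $R_1\ge R_{\min}$ with $C_0\Theta(R_1)\le T_0$, and a rational $\varrho\ge C_0R_1$.
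- For $\star={\rm S}$ and a given $\varrho$, choose $R_1\ge\max(R_{\min},\varrho+2)$. Arrange $T_0<1/(C_0q(R_1))$, and put $T=T_0$.

For all sufficiently large $R_0$, Proposition 1 gives the following alternative for every disturbance with $\|w\|\le1$.

> $(*)$ If $\xi_\infty\in U$, then $(t,X(t))$ reaches $\mathcal E_\star$ at a time $t\le T_0$ with $t\le\sigma$ and $t<\zeta$. If $\xi_\infty\notin U$, then $X$ explodes before $T_0$ without meeting $\mathcal X_r$.

Let $\xi^\circ$ be a Lebesgue density point of $(2,3)\setminus V$. Choose $\eta>0$ so that the interval $I=[\xi^\circ-2\eta,\xi^\circ+2\eta]$ lies in $(2,3)$ and $|V\cap I|\le\epsilon\eta/4$. Take $p=0$, and take $R_0$ large enough that also $C_0/R_0<\eta/2$.

For tame $w$, Proposition 2 shows that the $\xi_0\in[\xi^\circ-\eta,\xi^\circ+\eta]$ with $\xi_\infty\in U$ have measure at most $\epsilon\eta/2$. By $(*)$ and Fubini's theorem, the average of $\mathbb P_\star$ over this interval of $\xi_0$ is at most $\epsilon/4+\epsilon/4$. Hence one of these launch states has $\mathbb P_\star\le\epsilon/2$. By continuity, a nearby rational point $x_0$ has $\mathbb P_\star\le\epsilon$. If it is close enough, it is again a launch state satisfying $(*)$, and its $\xi_\infty$ lies in $(2,3)$ whenever $\|w\|\le1$.

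*Step 2: extending disturbances.* Suppose that $v$ is a computable barrier function of type $\star$ with $v(0,x_0)<1-\epsilon$. We adapt the classical argument that a computable martingale stays bounded along some computable sequence (see Downey and Hirschfeldt, 2010). Put
$$H(t)=v(t,X(t))+\|w(t)\|^2+n(T_0-t).$$
Let $w$ be a polygonal disturbance on $[0,t]$ with rational vertices, where $t<T_0$. Call it *admissible* if $\|w\|<1$, the solution exists and stays in $\mathcal X$ on $[0,t]$, and $H(t)<1$. The trivial disturbance with $t=0$ is admissible.

We claim that every admissible disturbance has, for every $k$, a proper admissible extension whose final state has norm larger than $k$.

Continue the disturbance by Brownian increments. For every $l$, the process $H$ stopped at $\sigma\wedge\sigma_l\wedge T_0$ is a nonnegative supermartingale starting below $1$. Apply Ville's inequality and let $l\to\infty$. With positive probability, $H(s)<1$ at all later times $s\le\sigma\wedge T_0$ with $s<\zeta$.

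Take one such realization, and keep $w$ constant after $\sigma\wedge\zeta\wedge T_0$. Then $\|w\|\le1$. The first case of $(*)$ is impossible, because $v\ge1$ on $\mathcal E_\star$. So the solution explodes before $T_0$ without meeting $\mathcal X_r$. Stop at a later rational time at which $\|X\|>k$, and approximate the new part of $w$ uniformly by a rational polygon. All the required inequalities are strict, so they persist. This proves the claim.

*Step 3: the contradiction.* Since $b$ and $v$ are computable, admissibility and the inequality $\|X(t)\|>k$ can be confirmed in finite time whenever they hold. A search therefore computes admissible disturbances on intervals $[0,s_k]$, each extending the previous one, with $\|X(s_k)\|>k$.

Let $w$ be their union, extended by zero. Its solution explodes by time $T_0$ without meeting $\mathcal X_r$. By $(*)$, $\xi_\infty\notin U$. Proposition 1(a) then gives
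$$|\xi_\infty-X_\xi(s_k)/X_n(s_k)|\le C_0/k.$$
So $\xi_\infty$ is a computable real in $(2,3)$. It therefore belongs to $V\subset U$, a contradiction. ∎

### 3.4 Proof of Theorem 2

**Part (b).** It suffices to find a speed of kind (B) for which (3) obeys the growth bound. The function $\psi(s)=e^s/g(e^s)$ is integrable on $\mathbb R$. It is also bounded, because $r/g(r)\le\int_0^rdr'/g(r')$. Define $q_1$ by
$$\frac1{q_1(e^s)}=\int_{\mathbb R}\psi(s')\,e^{-|s-s'|/2}\,ds'.$$
Differentiation gives $|rq_1'|\le q_1/2$, and Fubini's theorem gives $\int_1^\infty dr/(rq_1(r))<\infty$. Both $q_1$ and $q_1'$ are computable, since $\psi$ is bounded and computable and the kernel has explicit tails. Restricting the integral to $[s-1,s]$ gives $rq_1(r)\le3g(r)$.

Take $q=\eta q_1$ with $\eta>0$ rational. Since $\|Q(x)\|\le Cm(x)^2$ and $m(x)\le\max(1,\|x\|)$,
$$\|b(x)\|\le3C\eta\,g(m(x))\le3C\eta\,g(1)\,g(\|x\|).$$
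A small $\eta$ gives the required bound, and Section 3.3 applies.

**Part (a).** On any interval $[0,T']$,
$$\|X(t)\|\le\|x_0\|+\max_{[0,T']}\|W\|+\int_0^tg(\|X\|)\,ds.$$
By Bihari's inequality, the divergence of $\int dr/g$ excludes explosion. Hence $\mathbb P_{\rm RA}+\mathbb P_{\rm S}=1$. Both terms are left-c.e., so both are computable.

For the barrier functions we localize, and then use polynomial approximation as in Xue (2026a). Fix $0<\eta<\min(T,1/2)$, and choose $k$ with $\mathbb P(\sigma_k\le T+1)\le\eta$. Let $\varphi$ be a smooth function with values in $[0,1]$, chosen as follows. Here $\mathbb E_x$ refers to the process started at $x$.

- For type RA, let $\varphi=1$ up to $T$ and $\varphi=0$ from $T+\eta$ on. Put $u(t,x)=\mathbb E_x[\varphi(t+\sigma\wedge\sigma_k)]$.
- For type S, let $\varphi=1$ up to $T-\eta$ and $\varphi=0$ from $T$ on. Put $u(t,x)=1-\mathbb E_x[\varphi(t+\sigma);\ \sigma<\sigma_k]$.

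On $[0,T]\times\overline{\mathcal A_k}$, the function $u$ is nonnegative and solves $\mathcal Lu=0$. It equals $1$ on the outer sphere and on $\mathcal E_\star$. By (K3), it extends to a $C^{1,2}$ function on a neighbourhood. Approximate $u+\eta(1+T-t)$ in $C^{1,2}$ by a polynomial $P$ with rational coefficients, so that
$$\mathcal LP<0,\qquad u<P<u+\eta(2+T).$$

Set $v=\min(1,P)$ for $\|x\|\le k$, and $v=1$ elsewhere. Then $v=1$ for $\|x\|\ge k'$, for some $k'<k$, so $v$ is continuous and computable. Split a path at its alternating visits to the spheres of radii $k$ and $k'$. On each piece, $v(t,X(t))$ is either constant or the minimum of $1$ and a supermartingale. Since $v$ is bounded, it is a barrier function of type $\star$.

Finally, $u(0,x_0)$ is at most $\mathbb P(\sigma\le T+\eta)+\eta$ for type RA, and at most $\mathbb P(\sigma>T-\eta)+\eta$ for type S. Let $\eta\to0$ and use $\mathbb P(\sigma=T)=0$. ∎

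## 4. Examples

**Example 1 (Growth rates).** The linear bound $g(r)=C(1+r)$ assumed by Xue et al. (2025) falls under Theorem 2(a). So does $g(r)=(1+r)\log(e+r)$. The slightly larger bound $g(r)=(1+r)\log^2(e+r)$ falls under Theorem 2(b).

**Example 2 (Computable disturbances).** Take the instance constructed for $\star={\rm RA}$ in Section 3.3. Every computable disturbance with $\|w\|\le1$, including $w=0$, drives the system into the target by time $T$. Otherwise Proposition 1(a) would apply, and integrating the equation would compute a real in $(2,3)\setminus V$. Under Brownian noise, the same system reaches the target with probability at most $\epsilon$.

**Example 3 (Tight barrier functions exist).** In the same instance, let $v_\eta(t,x)=\mathbb P_x(\sigma\le T+\eta-t)$. This function is continuous by (K3) and the regularity of the sphere. By the Markov property, it is a barrier function of type RA. Moreover, $v_\eta(0,x_0)\downarrow\mathbb P_{\rm RA}$ as $\eta\downarrow0$. Thus the barrier condition itself loses nothing, but none of its useful solutions is computable.

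## 5. Conclusion

For unit additive noise and a ball as target, Osgood's condition characterizes the growth bounds under which finite-time probabilities are always computable and computable barrier functions always give tight upper bounds. Both properties already fail for a quadratic drift. A complete method for nonlinear polynomial systems on unbounded sets therefore needs an additional hypothesis, such as non-explosion. The smallest dimension in which the failure occurs remains open.

## Appendix

### A.1 Proof of Lemma 1

Compose $b$ with the radial projection onto the ball of radius $k+1$. This makes the drift bounded and globally Lipschitz, and does not change the process up to $\sigma_k$. By Grönwall's inequality, the solution on $[0,T]$ is then a computable function of the continuous disturbance $w$, with a computable Lipschitz constant in the supremum norm.

Consider three disjoint events on $[0,T]$:

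- the path enters $\{\|x\|<\varrho\}$ before reaching radius $k$;
- the path stays in $\mathcal A_k$;
- the path enters $\{\|x\|>k\}$ before reaching radius $\varrho$.

Each has the form $\{\phi(X)>0\}$ for a computable $1$-Lipschitz functional $\phi$. Its probability is the increasing limit of $\mathbb E[\min(1,j\phi(X)_+)]$ as $j\to\infty$. These expectations are computable: replace $W$ by a fine polygonal interpolant, whose mean error has an explicit bound, and evaluate a finite-dimensional Gaussian integral. So the three probabilities are left-c.e., uniformly in $k$.

By Girsanov's theorem, the law of the path is equivalent to that of Brownian motion. Almost surely, the path therefore crosses each sphere immediately after first hitting it, and lies on neither sphere at time $T$. Hence the three probabilities sum to one and are uniformly computable. The first two equal $\mathbb P^k_{\rm RA}$ and $\mathbb P^k_{\rm S}$. Letting $k\to\infty$ gives the remaining claims. ∎

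### A.2 Proof of Lemma 2

**Step 1: an exact bounded search.** We construct a polynomial field $G(y,\xi)$ on $\mathbb R^d$, with parameter $\xi$ and rational coefficients, and a point $y^\circ\in\mathbb Q^d$. For $|\xi|\le5$, the solution of $\gamma'=G(\gamma,\xi)$, $\gamma(0)=y^\circ$, will stay in $[-1,1]^d$ for all $s\ge0$. Its first coordinate will satisfy
$$\gamma_1\ge0,\qquad\gamma_1(s)\le\tfrac1{16}\ \text{ if }\xi\notin U_{s+2},\qquad\sup_s\gamma_1(s)=1\ \text{ if }\xi\in U.\tag{6}$$
The passage from integers to reals follows Richardson (1968).

By (K1), there is an integer polynomial $D$ whose zero set in $\mathbb N^l$ projects onto
$$\{(\nu_1,\nu_2,\nu_3):\ \nu_3\ge1,\ [(\nu_2-1)/\nu_3,(\nu_2+1)/\nu_3]\subset I_{\nu_1}\}.$$
Put $E(u,\xi)=D(u)^2+(u_3\xi-u_2)^2$. If $\nu\in\mathbb N^l$ and $E(\nu,\xi)<1$, then $\xi\in I_{\nu_1}$. If $\xi\in U$, then $\inf_\nu E(\nu,\xi)=0$, by Dirichlet approximation with large denominators.

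Choose an integer polynomial $A\ge1$ such that $|E(u,\xi)-E(u',\xi)|\le A(u)\|u-u'\|$ whenever $|\xi|\le5$ and $\max_i|u_i-u_i'|\le1/2$. For $s\ge0$ and $1\le i\le l$, define
$$u_i=\frac{(1+s)\sin^2(s^i)}{1+(1+s)\cos^2(s^i)},\qquad\theta=2\arctan s,$$
$$\Psi=\sum_i\Big(\sin^2(\theta u_i)+\frac{5u_i^2}{1+s^2}\Big),\qquad\Phi=E(u,\xi)+A(u)^2\Psi,\qquad o=\frac1{1+60\Phi}.$$

Let $\nu\in\mathbb N^l$ be a nearest integer point to $u(s)$. We have $|u_i-\nu_i|\le|\sin\pi u_i|/2$ and $0\le\pi-\theta\le\pi/\sqrt{1+s^2}$. Hence $\|u-\nu\|^2\le\Psi$. If $\Phi<1/4$, then $E(\nu,\xi)<1/4+1/2$, so $\xi\in I_{\nu_1}$, where $\nu_1\le s+2$. Thus $o(s)\le1/16$ unless $\xi\in U_{s+2}$.

Conversely, $(s,s^2,\dots,s^l)$ is equidistributed modulo $\pi$, by Weyl's criterion. For each $\nu\in\mathbb N^l$, there is thus a sequence $s\to\infty$ along which $\tan^2(s^i)\to\nu_i$ for all $i$. Along it, $u\to\nu$ and $\Phi\to E(\nu,\xi)$. So $\sup o=1$ when $\xi\in U$.

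Let $P(s)$ be the vector of the functions
$$s,\quad\frac1{1+s^2},\quad\theta,\quad\sin s^i,\quad\cos s^i,\quad\frac1{1+(1+s)\cos^2s^i},\quad\sin\theta u_i,\quad\cos\theta u_i,\quad o.$$
Differentiating them in this order shows that $P'=G_0(P,\xi)$ for an integer polynomial map $G_0$. Since $u(0)=0$, the vector $P(0)$ is rational and independent of $\xi$.

To make the solution bounded, put $\kappa=1/(1+\|P\|^2)$ and $\gamma=(o,\kappa,\kappa P)$. Introduce a new time $\tilde s$ by $ds/d\tilde s=\kappa^{\deg G_0}$. The vector $G_1=\kappa^{\deg G_0}G_0$ is a polynomial in $(\kappa,\kappa P,\xi)$. In the new time, $o'$ is the last component of $G_1$, and
$$\kappa'=-2\kappa\,(\kappa P\cdot G_1),\qquad(\kappa P)'=\kappa G_1-2(\kappa P\cdot G_1)\,\kappa P.$$
This defines $G$. We have $s\le\tilde s$, and $s\to\infty$ because $\kappa$ is positive and continuous. Hence (6) holds in the new time.

**Step 2: robustness by restarting.** The search above is sensitive to errors. We restart it infinitely often, with increasing precision and for increasing durations. Alternating clock signals go back to Branicky (1995). Consider
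$$\begin{aligned}
&\xi'=0,\qquad\omega'=-\omega^2,\qquad c_1'=-\omega c_2,\qquad c_2'=\omega c_1,\\
&r'=Kr(1-r)(c_1+c_2-\tfrac12),\qquad a'=Ka(1-a)(-c_1-c_2-\tfrac12),\\
&y'=aG(y,\xi)-Kr\,(y-y^\circ),\qquad h'=M(1-h)(y_1+2h^2-h).
\end{aligned}\tag{7}$$
The curve $z^\circ(\xi)$ is given by $\omega=c_1=1$, $c_2=h=0$, $r=a=1/(1+e^{K/2})$ and $y=y^\circ$. We choose a large integer $K$, then $M$, and finally a small $\delta\le1/64$. Put $\mu=2K+1$, and consider a forced solution as in (2).

*The clock.* The function $\Delta=\tau^2(\omega-1/\tau)$ satisfies $\Delta'=-\Delta^2/\tau^2+\tau^2f_\omega$. Hence $\Delta=O(\delta)$ uniformly in $\tau$. The complex function $Z=(c_1+ic_2)e^{-i\log\tau}$ satisfies $Z'=i\Delta\tau^{-2}Z+O(\|f\|)$, so $Z=1+O(\delta)$.

Let $\ell_r=\log(r/(1-r))$. While $|\ell_r|\le2K\tau$, the forcing contributes at most $4e^{|\ell_r|}\|f\|\le4\delta e^{-\tau}$ to $\ell_r'$. Note that $(\tau\sin\log\tau)'=\cos\log\tau+\sin\log\tau$. For small $\delta$, a continuity argument therefore gives
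$$\big|\ell_r-K\tau(\sin\log\tau-\tfrac12)\big|\le K\tau/10\qquad(\tau\ge1).$$
The same holds for $a$, with $-\sin$ in place of $\sin$. In particular, $0<a,r<1$.

Let $\tau_j=e^{j\pi}$, and call $[\tau_j,\tau_{j+1}]$ phase $j$. In an even phase,
$$a\le e^{-K\tau/4},\qquad\int_{\tau_j}^{\tau_{j+1}}r\,d\tau\ge4\tau_j.$$
The second bound holds because $r\ge1/2$ on $[e^{\pi/4}\tau_j,e^{3\pi/4}\tau_j]$. In an odd phase, the same bounds hold with $a$ and $r$ exchanged.

*The search.* Let $\gamma$ be the solution of Step 1 with parameter $\xi_\infty$. Let the integer $L_0\ge1$ bound $\|G\|$ and its Lipschitz constant on $[-2,2]^d\times[-5,5]$, as well as the diameter of $[-2,2]^d$. While $y\in[-2,2]^d$,
$$y'=\begin{cases}-Kr(y-y^\circ)+\tilde f&\text{in even phases},\\ aG(y,\xi_\infty)+\tilde f&\text{in odd phases}.\end{cases}$$
Since $|\xi-\xi_\infty|\le\delta e^{-\mu\tau}$, the error satisfies $\|\tilde f\|\le3KL_0e^{-K\tau/4}$. Its integral over phase $j$ is at most $\varepsilon_j=12L_0e^{-K\tau_j/4}$.

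In an even phase, variation of constants shows that $y$ stays within $\varepsilon_j$ of the segment from $y(\tau_j)$ to $y^\circ$. It also gives
$$\|y(\tau_{j+1})-y^\circ\|\le\varepsilon_j+L_0e^{-4K\tau_j}\le2\varepsilon_j.$$
In an odd phase, Grönwall's inequality then gives
$$\Big\|y(\tau)-\gamma\Big(\int_{\tau_j}^\tau a\Big)\Big\|\le3\varepsilon_{j-1}e^{L_0\tau_{j+1}}=36L_0\,e^{(L_0e^{2\pi}-K/4)\tau_{j-1}}.$$
Choose $K$ so that the right side is at most $1/64$ for all $j\ge1$.

By induction over the phases, $y(\tau)$ stays within $1/32$ of the convex hull of $\gamma([0,\tau])$. In particular, it never leaves $[-2,2]^d$. The integrals of $a$ over the odd phases tend to infinity, so $y$ comes within $1/64$ of every point of $\gamma$. Also $\|y'\|\le L_1:=3KL_0$. From (6) we obtain three facts:

- $y_1\ge-1/32$ at all times.
- If $\xi_\infty\notin U_{\tau+2}$, then $y_1\le3/32$ on $[1,\tau]$.
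- If $\xi_\infty\in U$, then $y_1\ge1/2$ on some interval of length $1/(4L_1)$.

*The flag.* Take $M=128(8L_1+1)$. With the forcing included, $h'>0$ at $h=-1/4$ and $h'<0$ at $h=5/4$. All the other variables are bounded, so (R1) holds.

If $y_1\le3/32$, then $h'<0$ at $h=1/4$. Hence $\tau_*<\infty$ implies $\xi_\infty\in U_{\tau_*+2}$.

Suppose $h\le31/32$, and either $y_1\ge1/2$ or $h\ge3/4$. Then $y_1+2h^2-h\ge1/4$, so $h'\ge M/128-1=8L_1$. This proves (R3). It also shows that $h$ reaches $3/4$ when $\xi_\infty\in U$, since otherwise it would increase by $2$. Thus (7) is a recognizer.

**Step 3: reduction to degree two.** We add monomials as new variables and damp their errors, as in the dissipative quadratization of Cai and Pogudin (2024). Let $F$ be the field (7), and let $d_F$ be its degree. Introduce variables $\hat z_\alpha$ for $1\le|\alpha|\le d_F$, and let $z$ be the vector of those with $|\alpha|=1$. Write $\mathcal V(z)=(z^\alpha)_\alpha$.

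The polynomial $\nabla z^\alpha\cdot F$ has degree below $2d_F$. It therefore equals $P_\alpha(\mathcal V(z))$ for a rational polynomial $P_\alpha$ of degree at most two. For the coordinate $\xi$, take $P_\alpha=0$. For each $|\alpha|\ge2$, fix a factorization $z^\alpha=z_iz^\beta$. Define
$$\hat F_\alpha=\begin{cases}P_\alpha(\hat z),&|\alpha|=1,\\ P_\alpha(\hat z)-M'(\hat z_\alpha-z_i\hat z_\beta),&|\alpha|\ge2,\end{cases}\qquad\hat z^\circ=\mathcal V\circ z^\circ.$$

Consider (2) for $\hat F$, with forcing $\hat f$, tolerance $\hat\delta$ and the same $\mu$. Put $E_\alpha=\hat z_\alpha-z^\alpha$. While $\|z\|\le B+1$ and $\|E\|\le1$,
$$z'=F(z)+O(\|E\|+\|\hat f\|),\qquad E_\alpha'=-M'(E_\alpha-z_iE_\beta)+O(\|E\|+\|\hat f\|)$$
for $|\alpha|\ge2$, with constants independent of $M'$. In the norm $\|E\|_*=\max_\alpha(2B+2)^{-|\alpha|}|E_\alpha|$, the map $E\mapsto(z_iE_\beta)_\alpha$ has norm at most $1/2$. Hence, almost everywhere,
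$$\|E\|_*'\le(C-M'/2)\|E\|_*+C\|\hat f\|.$$

Choose an integer $M'\ge2(C+\mu+1)$. Since $E(1)=O(\hat\delta)$, we get $\|E\|=O(\hat\delta e^{-\mu\tau})$. For small $\hat\delta$, the vector $z$ therefore satisfies (2) for $F$. So $\|z\|\le B$ and $\|E\|<1$ persist for all time, and $\hat F$ inherits (R1)–(R3) with a larger $B$. ∎

### A.3 Proof of Proposition 1

All constants here are independent of $R_0$, $R_1$, the launch state and $w$. We increase $R_{\min}\ge4$ as needed.

Write $X-w=R\cdot(z,1)$, and let $\xi,h$ be the distinguished coordinates of $z$. Suppose $\|z\|\le B+1$ and $R\ge R_{\min}$. Then $R/2\le X_n\le\|X\|\le(B+3)R$, so $m(x)=x_n$ near $X$. Define the internal time $\tau$ by
$$\tau(0)=1,\qquad d\tau/dt=q(X_n)R/X_n.$$
Because $|rq'|\le q$, this rate is within constant factors of $q(R)$. Primes on $R$ and $z$ denote derivatives in $\tau$. Homogeneity gives $\big(R\cdot(z,1)\big)'=R\,Q\big((z,1)+w/R\big)$, and therefore
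$$(\log R)'=\lambda(7-8h)+O(1/R),\qquad z'=F(z)+O(1/R).\tag{8}$$
We may assume that the first error term has absolute value at most $1/2$.

**The ascent.** Fix a smooth function $\chi$ with $\chi(h)=7-8h$ for $h\le25/32$, and with $\chi\ge1/2$ and $|\chi'|\le8$ everywhere. Define an *auxiliary system* on $\{x_n>1\}$ by the drift $q(x_n)\tilde Q(x)/x_n$. Here $\tilde Q$ is obtained from $Q$ by replacing $7x_n-8x_h$ with $x_n\chi(x_h/x_n)$.

The auxiliary system satisfies (8) with $\chi(h)$ in place of $7-8h$. Thus
$$(\log R)'\ge\lambda/4\ge\mu.\tag{9}$$
The forcing in its $z$-equation is at most $CR_0^{-1}e^{-\mu(\tau-1)}\le\delta e^{-\mu\tau}$. By (R1) and a continuity argument, $z$ satisfies (2) for all $\tau\ge1$. We define $\xi_\infty$ and $\tau_*$ from this solution.

By (8) and (9), $|\xi_\infty-\xi(\tau)|\le C/R(\tau)$. The real time remaining until explosion is at most
$$C\int_\tau^\infty\frac{d\tau'}{q(R(\tau'))}\le C\,\Theta(R(\tau)).\tag{10}$$
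Up to $\tau_*$ we have $X_h/X_n\le3/4+O(1/R)\le25/32$, so the auxiliary and true solutions coincide. If $\xi_\infty\notin U$, then $\tau_*=\infty$, and (a) follows.

**The descent.** Let $\xi_\infty\in U$, so that $\tau_*<\infty$. If $\xi_\infty\notin U_k$, then (R2) gives $\tau_*+2>k$. At time $\tau_*$ we then have $\|X\|\ge R_0e^{\tau_*-1}-1\ge\tau_*+2>k$.

From now on $(R,z)$ refers to the true solution. Let $\bar z$ agree with $z$ up to $\tau_*$ and solve $\bar z'=F(\bar z)$ afterwards. It satisfies (2), so (R1) and (R3) apply to it with the same $\tau_*$. While $\|z-\bar z\|\le1/32$ and $R\ge R_1$, equation (8) gives
$$|(\log R)'|\le4\lambda\quad(\tau\ge\tau_*),\qquad(\log R)'\le-\lambda/4\quad(\tau\ge\tau_*+1).\tag{11}$$
Take $C_0\ge2e^{4\lambda}$, so that $R\ge2R_1$ on $[\tau_*,\tau_*+1]$.

The function $D=R\|z-\bar z\|$ vanishes at $\tau_*$ and satisfies
$$D'\le\big((\log R)'+L\big)D+C.$$
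It is therefore bounded by a constant on $[\tau_*,\tau_*+1]$. Afterwards $D'\le-D+C$, so it remains bounded. Hence $\|z-\bar z\|\le C/R_1<1/32$, and (11) persists until $R=R_1$.

Let $t_1$ be the real time at which this happens. Then $X_n\ge R_1-1$ on $[0,t_1]$, and $\|X(t_1)\|\le(B+3)R_1$.

The ascent and the descent after $\tau_*+1$ each take real time at most $C\Theta(R_1)$, as in (10). The intermediate unit interval takes at most $C\sup_{r\ge R_1}1/q(r)$. This is also at most $C\Theta(R_1)$, since $1/q(r)\le C\int_r^{2r}ds/(sq(s))$. Finally, the passage from $2R_1$ to $R_1$ takes internal time at least $(\log2)/(4\lambda)$, and hence real time at least $c/q(R_1)$. This proves (b). ∎

### A.4 Proof of Proposition 2

We work with the auxiliary system, which defines $\xi_\infty$. Put $(\kappa,\nu)=(1,1/3)$ in case (A), and $(\kappa,\nu)=(1/2,0)$ in case (B). In both cases,
$$|rq'|\le\kappa q,\qquad\bar\kappa:=\kappa+\tfrac1{10}<1+\nu.$$
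For times $t\le t'$ before explosion,
$$\|w(t')-w(t)\|\le CR(t)^{-\nu}.\tag{12}$$
In case (A), this follows from tameness and (10), since $\Theta(r)=1/r$. In case (B), it follows from $\|w\|\le1$. We write $\partial$ for differentiation in $\xi_0$ at fixed real time.

**Step 1: growth of the variation.** Let $J=\partial X$ and $u=(z,1)$, and decompose $J=J_nu+(Y,0)$. Put $\beta=X_nq'(X_n)/q(X_n)$, so that $|\beta|\le\kappa$. In internal time, the variational equation is
$$J'=D\tilde Q(u)J+(\beta-1)J_n\tilde Q(u)+O(\|J\|/R).$$
Use $\tilde Q(u)=(F(z),0)+\lambda\chi(h)u$, Euler's identity $D\tilde Q(u)u=2\tilde Q(u)$, and (8). This gives
$$\begin{aligned}
J_n'&=(1+\beta)\lambda\chi(h)J_n+\lambda\chi'(h)Y_h+O(\|J\|/R),\\
Y'&=\lambda\chi(h)Y+DF(z)Y+\beta J_nF(z)+O(\|J\|/R).
\end{aligned}$$

Let $S=|J_n|+32\|Y\|$, which is comparable to $\|J\|$. Since $|\chi'|\le8\le32\kappa\chi$, for large $R_{\min}$ we have
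$$(\log S)'\le(1+\kappa)\lambda\chi+33L\le(1+\kappa)(\log R)'+34L\le(1+\bar\kappa)(\log R)'.$$
The last inequality uses (9) and $\lambda\ge1400L$. Initially $S\le CR_0$, so
$$\|J\|/R\le C\,(R/R_0)^{\bar\kappa}.\tag{13}$$

**Step 2: the coordinate ratio.** Because $F_\xi=0$, the coordinates $X_i$ with $i\in\{\xi,n\}$ have drift $\Lambda(X)X_i$, where $\Lambda(x)=\lambda q(x_n)\chi(x_h/x_n)>0$. Define the decreasing function
$$\Gamma(t)=R_0^{-1}\exp\Big(-\int_0^t\Lambda(X)\,ds\Big).$$
Then
$$A_i(t):=\Gamma(t)X_i(t)=A_i(0)+\int_0^t\Gamma\,dw_i,\qquad A_\xi(0)=\xi_0,\quad A_n(0)=1,$$
where the integral is defined by integration by parts.

In internal time, $(\log(\Gamma R))'=O(1/R)$. Hence $\Gamma R=1+O(1/R_0)$ and $A_n=1+O(1/R_0)$. Integration by parts and (12) give $|\int_t^{t'}\Gamma\,dw_i|\le CR(t)^{-1-\nu}$. Since $A_\xi/A_n=X_\xi/X_n$ tends to $\xi_\infty$,
$$|\xi_\infty-A_\xi(t)/A_n(t)|\le CR(t)^{-1-\nu}.\tag{14}$$

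Next, $\partial\Gamma=-\Gamma\int_0^t\nabla\Lambda\cdot J\,ds$ and $\|\nabla\Lambda(X)\|\le Cq(R)/R$. By (13),
$$|\nabla\Lambda\cdot J|\,dt\le C(R/R_0)^{\bar\kappa}\,d\tau.$$
Together with (9), this shows that $\partial\Gamma$ and its $\tau$-derivative are both $O\big(R^{-1}(R/R_0)^{\bar\kappa}\big)$. Since $\partial\Gamma(0)=0$, estimate (12) gives
$$\begin{aligned}
|\partial A_i(t)-\partial A_i(0)|&=\Big|\int_0^t\big(w_i(t)-w_i(s)\big)\,d(\partial\Gamma)(s)\Big|\\
&\le C\int_1^\infty R^{-1-\nu}(R/R_0)^{\bar\kappa}\,d\tau\le C/R_0.
\end{aligned}$$
The last step uses (9) and $\bar\kappa<1+\nu$. Therefore, uniformly in $t$ before explosion,
$$\partial(A_\xi/A_n)=1+O(1/R_0).\tag{15}$$

**Step 3: passage to the limit.** Different values of $\xi_0$ have different explosion times, so we compare them at a common earlier time. Choose $\alpha$ with $1/(1+\nu)<\alpha<1/\bar\kappa$. Consider a closed interval of values of $\xi_0$ of small length $\Delta$. Let $t$ be the first time at which the maximum of $R$ over this interval equals $\Delta^{-\alpha}$. All these solutions exist up to $t$, since they explode only when $R\to\infty$.

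By (13), $\log R(t)$ varies over the interval by at most $C\Delta^{1-\alpha\bar\kappa}$, which is at most $1$ for small $\Delta$. Thus $R(t)\ge\Delta^{-\alpha}/e$ on the whole interval. The error in (14) is then $O(\Delta^{\alpha(1+\nu)})=o(\Delta)$.

By (15), the increment of $\xi_\infty$ over the interval is $\Delta\,(1+O(1/R_0)+o(1))$, uniformly in the position of the interval. For large $R_{\min}$ and small $\Delta$, it lies in $[\Delta/2,2\Delta]$. Subdividing an arbitrary interval completes the proof. ∎
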